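# When Is Fair Message Passing Free? A Sharp Threshold in Topology Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing amplifies bias when nodes link mostly within their sensitive group, and many fair schemes have been designed to counter this. How much accuracy fairness must cost has remained open. We determine this cost for graph neural networks (GNNs) that do not see sensitive attributes at inference, on a sparse block model with weakly biased features and labels. Let $d$ be the average degree and $\lambda_s$ the sensitive assortativity. If $d\lambda_s^2\ge1$, bias can be amplified without bound, and the cost of exact demographic parity vanishes with the bias. If $d\lambda_s^2<1$, then apart from degenerate parameters, parity costs every GNN a constant amount of accuracy, however small the bias is. We find the entire limiting Pareto frontier and a message passing scheme that attains it. For balanced groups, no algorithm beats this frontier. For a small minority, exhaustive search can.

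## 1 Introduction

GNNs classify a node by aggregating information from its neighbors. In social graphs, neighbors often share a sensitive attribute. Jiang et al. (2022) call this *topology bias*. They give a sufficient condition under which one aggregation step increases an upper bound on the sensitive information in node representations. They also propose Fair Message Passing (FMP), which follows aggregation with a low-rank correction built from the sensitive attributes.

Later work has supplied further schemes and upper bounds on their bias (Lin et al., 2023; Kose et al., 2023; Kariotakis & Konar, 2026). These results do not identify the best possible trade-off. The schemes also rely on sensitive attributes, which are often missing (Dai & Wang, 2021) or may not be used in decisions. This leaves a basic question: **How much accuracy must message passing give up to be fair without seeing the sensitive attribute, and how does the answer depend on topology bias?**

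We answer it in the regime where accuracy is of constant order and the bias in the data is small. Strong topology bias turns out to help: a classifier can cancel a disparity cheaply only if it can estimate who belongs to which group. Our contributions are as follows.

- We prove that the price of demographic parity has a sharp threshold at $d\lambda_s^2=1$, which is also the threshold for unbounded bias enhancement. The result covers every depth, architecture and group ratio, and includes the critical point.
- We compute the Pareto frontier below the threshold and attain it with three scalar messages per directed edge. For weak features it is an explicit function of the two homophily levels.
- We prove that this frontier binds all algorithms when the groups are balanced. For small minorities, we find a regime where GNNs are optimal for accuracy but lose a constant to exhaustive search under fairness.
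- Above the threshold, we bound the price of removing feature bias of arbitrary size.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $I(\cdot\,;\cdot)$ for mutual information in nats, and set $0^0=1$. Node $i$ has a label $y_i\in\{\pm1\}$, a sensitive attribute $s_i\in\{\pm1\}$ and a feature vector $\mathbf X_i$. Its *type* is $t_i=(y_i,s_i)$. For group ratio $c=\mathbb P(s_i=1)$, the standardized attribute $\sigma_i$ equals $\sigma_+=\sqrt{(1-c)/c}$ if $s_i=1$ and $\sigma_-=-\sqrt{c/(1-c)}$ otherwise.

### 2.1 Sparse Graphs with Two Kinds of Homophily

**Definition 1.** Fix $d>1$, $c\in(0,1)$, $\lambda_y\in(-1,1)$, $\lambda_s\in[0,1)$, $\alpha>0$, $\theta\in\mathbb R$, and unit vectors $\mathbf e_y,\mathbf e_s$ with $\rho=\langle\mathbf e_y,\mathbf e_s\rangle$. At *bias level* $\beta\ge0$, with $\beta|\theta\sigma_\pm|<1$, a graph on $n$ nodes is generated as follows.

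1. Types are i.i.d. from the law $p_\beta$ with $\mathbb P(s=1)=c$ and $\mathbb P(y\mid s)=(1+\beta\theta y\sigma)/2$.
2. Each edge is present independently with probability $dK(t_i,t_j)/n$, where $K(t,t')=(1+\lambda_yyy')(1+\lambda_s\sigma\sigma')$.
3. The features are $\mathbf X_i=\alpha y_i\mathbf e_y+\beta\sigma_i\mathbf e_s+\mathbf N_i$, with independent standard Gaussian noise $\mathbf N_i$.

Thus $\beta$ measures feature bias and $\beta\theta$ measures label bias. At $\beta=0$, the label and sensitive homophily coefficients converge to $\epsilon_{label}=(1+\lambda_y)/2$ and $\epsilon_{sens}=1-2c(1-c)(1-\lambda_s)$. For $c=1/2$ and $\lambda_y=0$, the graph is the synthetic graph of Jiang et al. with density $d/n$. We put
$$a=\sqrt d\,\lambda_y,\qquad b=\sqrt d\,\lambda_s .$$

### 2.2 GNNs as Local Rules

As $n\to\infty$, the neighborhood of a uniform node $o$ converges to a random tree $T$. The root type has law $p_\beta$. A node of type $t$ has independent Poisson numbers of children of each type $t'$, with means $dK(t,t')p_\beta(t')$. Features are drawn as above. We write $\mathbb P_\beta,\mathbb E_\beta$ for this law, $|v|$ for depth, and $Z_k$ for the number of nodes at depth $k$.

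Let $\mathcal F_k$ be generated by the tree and the features down to depth $k$, and let $\mathcal F=\mathcal F_\infty$.

**Definition 2.** A *GNN* is any $\mathcal F_k$-measurable $h\in[-1,1]$ with $k<\infty$. It predicts $\hat y=1$ with probability $(1+h)/2$. Its *advantage* and *disparity* are
$$A(h)=\mathbb E_\beta[hy_o],\qquad D(h)=\mathbb E_\beta[h\sigma_o].$$
The *frontier* is $V_\beta(\delta)=\sup\{A(h): h\text{ a GNN},\ |D(h)|\le\delta\}$.

Accuracy equals $(1+A)/2$, and the demographic parity gap is $\Delta_{DP}=|D|/\nu$ with $\nu=2\sqrt{c(1-c)}$. The definition allows any width, aggregator and nonlinearity. Both $h$ and its depth may depend on all model parameters, including $\beta$.

An *unrestricted algorithm* sees the whole finite graph and all features, and has unlimited running time. Let $A_n,D_n$ be its expected advantage and disparity at a uniform node. We define $V^{all}_\beta(\delta)$ as the supremum of $\limsup_nA_n$ subject to $\limsup_n|D_n|\le\delta$. Then $V^{all}_\beta\ge V_\beta$.

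## 3 Topology Bias Decides the Price of Fairness

We first locate the threshold for bias enhancement. Let $\mathrm{Bias}(\beta)=\sup_kI(s_o;\mathcal F_k)$ be the most sensitive information that message passing can place in a representation.

**Theorem 1 (Bias enhancement).** *If $b<1$, then*
$$\limsup_{\beta\to0}\frac{\mathrm{Bias}(\beta)}{\beta^2}\le J:=\frac{1+\theta^2}{1-b^2}.$$
*If $b\ge1$, then $\mathrm{Bias}(\beta)/\beta^2\to\infty$ as $\beta\to0$.*

The value $b=1$ is the Kesten–Stigum threshold of the sensitive attribute. For balanced groups and large $n$, the sufficient condition of Jiang et al. reads $(1+d\lambda_s)^2>1+d$. It becomes $b>1$ as $d\to\infty$ with $b$ fixed.

To state the main result, put $w_v=\langle\mathbf e_s,\mathbf X_v-\alpha y_v\mathbf e_y\rangle$ and
$$\Xi_k=\sum_{|v|\le k}\lambda_s^{|v|}(w_v+\theta y_v)-\theta ab\sum_{|v|<k}\lambda_s^{|v|}y_v. \tag{1}$$
Define the *label score* $m_k=\mathbb E_0[y_o\mid\mathcal F_k]$ and the *group score* $\xi_k=\mathbb E_0[\Xi_k\mid\mathcal F_k]$. Under $\mathbb P_0$, the label score converges to $m=\mathbb E_0[y_o\mid\mathcal F]$. If $b<1$, then $\Xi_k\to\Xi$ and $\xi_k\to\xi=\mathbb E_0[\Xi\mid\mathcal F]$ in $L^2$ (Lemma 1).

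**Theorem 2 (Price of fairness).** *Let $A^*=\mathbb E_0|m|$ and fix $\tau\ge0$. As $\beta\to0$, the unconstrained optimum $V_\beta(\infty)$ tends to $A^*$, and the following hold.*

1. *If $b\ge1$, then $V_\beta(\tau\beta)\to A^*$. In particular, $V_\beta(0)\to A^*$.*
2. *If $b<1$, then*
$$V_\beta(\tau\beta)\to\Phi(\tau):=\min_{u\in\mathbb R}\big\{\mathbb E_0|m-u\xi|+\tau|u|\big\}.$$
3. *If $b<1$, then $\Phi(\tau)<A^*$ exactly when*
$$\tau<\tau^*:=|\mathbb E_0[\operatorname{sgn}(m)\,\xi]|=|\rho\Gamma_1+\theta\Gamma_2|.$$
*Here $\Gamma_1,\Gamma_2$ do not depend on $(\rho,\theta)$. If $\lambda_y\ge0$, then $\Gamma_1>0$. If $\lambda_y<0$, then $\Gamma_1$ can vanish only at isolated values of $\lambda_s$.*

The proofs are in Appendices B and C. Theorem 2 has several consequences.

- **Fairness is free where bias enhancement is unbounded.** For balanced groups, this is the region $\epsilon_{sens}\ge\frac12+\frac1{2\sqrt d}$.
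- **Below the threshold, a vanishing gap has a non-vanishing price.** Deep belief propagation, $\operatorname{sgn}(m_k)$, has disparity close to $\tau^*\beta$ in absolute value for small $\beta$. If $\tau^*>0$, even halving this disparity costs a constant amount of accuracy.
- **The threshold determines the value of the sensitive attribute.** A method that sees $s_o$, as FMP does, can remove a disparity of order $\beta$ at cost $O(\beta)$ (Lemma 5 with $g=s_o$). In the limit, the attribute is worth $(A^*-\Phi(0))/2$ in exactly fair accuracy when $b<1$, and nothing when $b\ge1$.

The main difficulty is that the depth may grow as $\beta\to0$. The biased and unbiased laws of a deep neighborhood are then far apart, so a Taylor expansion does not suffice. We use an information bound that is uniform in depth and has the exact leading constant (Lemma 4).

## 4 Optimal Fair Message Passing

### 4.1 The Optimization Framework

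At depth $k$ and to first order in $\beta$, the fair classification problem is
$$\Phi_k(\tau)=\max\big\{\mathbb E_0[hm_k]:\ |h|\le1,\ |\mathbb E_0[h\xi_k]|\le\tau\big\}, \tag{2}$$
over $\mathcal F_k$-measurable $h$. The attainable pairs $(\mathbb E_0[hm_k],\mathbb E_0[h\xi_k])$ form a compact convex set. The minimax theorem therefore gives
$$\Phi_k(\tau)=\min_u\big\{\mathbb E_0|m_k-u\xi_k|+\tau|u|\big\}. \tag{3}$$
The minimum is attained because $\mathbb E_0|\xi_k|>0$ (Lemma 3). If $u_k$ is a minimizer, every maximizer $h_k$ equals $\operatorname{sgn}(m_k-u_k\xi_k)$ wherever that sign is nonzero. The same duality holds for $\Phi$, with $m$ and $\xi$.

The optimal rule thus has the form proposed in FMP: aggregation, followed by a rank-one correction scaled by a dual variable. The group score replaces the sensitive attribute.

### 4.2 Algorithm

Initialize $m^v_0=\tanh(\alpha\langle\mathbf e_y,\mathbf X_v\rangle)$ and $\xi^v_0(y)=\langle\mathbf e_s,\mathbf X_v\rangle+(\theta-\alpha\rho)y$. With $i$ ranging over the children of $v$, iterate
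$$m^v_k=\tanh\Big(\alpha\langle\mathbf e_y,\mathbf X_v\rangle+\sum_i\operatorname{artanh}(\lambda_ym^i_{k-1})\Big), \tag{4}$$
$$\xi^v_k(y)=\xi_0^v(y)-\theta ab\,y+\lambda_s\sum_i\sum_{y'=\pm1}\frac{(1+\lambda_yyy')(1+y'm^i_{k-1})}{2(1+\lambda_yym^i_{k-1})}\,\xi^i_{k-1}(y'). \tag{5}$$
Equation (4) is belief propagation. Equation (5) follows by conditioning the identity $\Xi_k=w_o+\theta(1-ab)y_o+\lambda_s\sum_i\Xi^i_{k-1}$ on $\mathcal F_k$ and the root label, given which the subtrees are independent. Hence $m_k=m^o_k$ and $\xi_k=\sum_y\frac{1+ym_k}2\xi^o_k(y)$.

The output is $h_k$, with a vanishing randomization that enforces the constraint exactly (Lemma 5). On a graph, each directed edge carries three scalars, and one layer takes time linear in the size of the graph.

### 4.3 Analysis

**Optimality.** We first ask whether leaving message passing can help.

**Theorem 3 (Unrestricted algorithms).** *For all parameters, $V_\beta^{all}(\infty)\to A^*$ as $\beta\to0$. Moreover:*

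1. *If $c=1/2$, Theorem 2 holds with $V^{all}_\beta$ in place of $V_\beta$.*
2. *If $d\lambda_s>2$, there is $c_0=c_0(d,\lambda_s)>0$ such that $V^{all}_\beta(0)\to A^*$ whenever $c<c_0$.*

Take $2/d<\lambda_s<1/\sqrt d$, $c<c_0$ and $\tau^*>0$. GNNs then match unrestricted algorithms on accuracy alone. Under parity they fall short by the constant $(A^*-\Phi(0))/2$.

**Closed form.** For weak features, the frontier shows how the two kinds of homophily interact.

**Theorem 4 (Retained advantage).** *Let $\theta=0$, $|a|<1$ and $b<1$. Then*
$$R:=\lim_{\alpha\to0}\frac{\Phi(0)}{A^*}=\frac{\min_u\Psi(u)}{\Psi(0)},\qquad\Psi(u)=\mathbb E_0\Big(\sum_{k\ge0}Z_k\|\lambda_y^k\mathbf e_y-u\lambda_s^k\mathbf e_s\|^2\Big)^{1/2}.$$
*Furthermore, $B\sqrt{1-1/d}\le R\le B/\sqrt{1-1/d}$, where*
$$B^2=1-\rho^2\,\frac{(1-a^2)(1-b^2)}{(1-ab)^2}.$$

When the bias is aligned with the label signal ($|\rho|=1$), this gives
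$$B=\Big|\frac{a-b}{1-ab}\Big|,$$
the pseudo-hyperbolic distance between $a$ and $b$. The worst case is *matched* homophily, $\lambda_s=\lambda_y$, where nothing is retained. Past that point, $B$ increases with topology bias and reaches $1$ at the threshold.

**Large bias.** Above the threshold, there is also a guarantee that needs no limit in $\beta$.

**Theorem 5 (Arbitrary feature bias).** *Let $\theta=0$, $b>1$ and $\beta>0$. Suppose the group shift $\beta(\sigma_+-\sigma_-)\mathbf e_s$ is not an integer multiple of the class shift $2\alpha\mathbf e_y$. Then every GNN $h$ satisfies*
$$V_\beta(0)\ \ge\ \frac{A(h)}{1+\frac{b^2}{b^2-1}\,\Delta_{DP}(h)}.$$

For example, balanced groups with $d=15$ and $\epsilon_{sens}=95\%$ have $b^2=12.15$. Each point of parity gap can then be removed for at most $0.55$ points of accuracy. Some exception is necessary: if $c=1/2$, $\lambda_y=\lambda_s$ and $\alpha\mathbf e_y=\beta\mathbf e_s$, symmetry forces $A(h)=D(h)$.

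Theorems 3–5 are proved in Appendices D–F.

## 5 Related Works

**Fair learning on graphs.** Lin et al. (2023) analyze bias amplification and balance the neighborhoods used in aggregation. Kose et al. (2023) design fair graph filters from the difference between the spectra of the label and the sensitive attribute. Theorem 4 quantifies that intuition for all GNNs. Kariotakis & Konar (2026) bound parity gaps and give a convergent fair propagation layer. Zhu et al. (2026) propose a method for graph fairness without demographics. We know of no earlier threshold for the price of fairness, nor of a matching lower bound over all GNNs.

**Fair classification.** Thresholding a combination of label and group posteriors, as in Section 4.1, follows Menon & Williamson (2018). Lipton et al. (2018) show that withholding the attribute can worsen the trade-off. Rothblum & Yona (2018) show that perfect metric fairness can make an easy learning task cryptographically hard. Theorem 3 instead gives an unconditional separation between local and unrestricted algorithms.

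**Inference on trees and block models.** The threshold $b=1$ comes from Kesten & Stigum (1966) and governs symmetric binary reconstruction (Evans et al., 2000). Theorem 1 is a quantitative relative of robust reconstruction (Janson & Mossel, 2004). Lemma 4 is analogous to the local subadditivity of Gu & Polyanskiy (2023). Baranwal (2026) studies the same threshold for the label, where it governs the value of depth. Lemma 8 follows Mossel et al. (2015), and we rely on the uniqueness theorem of Yu & Polyanskiy (2022). That small communities can be found by exhaustive search below the threshold is due to Neeman & Netrapalli (2014) and Montanari (2015).

## 6 Conclusion

The topology that lets message passing amplify bias also lets it remove bias at vanishing cost. Below the threshold, fairness generically has a constant price, which we determined together with an optimal scheme. The exact frontier concerns binary labels and attributes, known parameters and small bias. The frontier at large bias and the cost of learning the optimal rule remain open.

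## References

- Baranwal, A. The value of depth in message passing on sparse graphs: A Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- Bollobás, B., Janson, S., and Riordan, O. The phase transition in inhomogeneous random graphs. *Random Structures & Algorithms*, 2007.
- Dai, E. and Wang, S. Say no to the discrimination: Learning fair graph neural networks with limited sensitive attribute information. *WSDM*, 2021.
- Evans, W., Kenyon, C., Peres, Y., and Schulman, L. Broadcasting on trees and the Ising model. *Annals of Applied Probability*, 2000.
- Gu, Y. and Polyanskiy, Y. Uniqueness of BP fixed point for the Potts model and applications to community detection. arXiv:2303.14688, 2023.
- Janson, S. and Mossel, E. Robust reconstruction on trees is determined by the second eigenvalue. *Annals of Probability*, 2004.
- Jiang, Z., Han, X., Fan, C., Liu, Z., Zou, N., Mostafavi, A., and Hu, X. FMP: Toward fair graph message passing against topology bias. arXiv:2202.04187, 2022.
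- Kariotakis, E. and Konar, A. FairProp: Fair node representation learning via differentiable propagation layers. arXiv:2610.06484, 2026.
- Kesten, H. and Stigum, B. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics*, 1966.
- Kose, O. D., Mateos, G., and Shen, Y. Fairness-aware optimal graph filter design. arXiv:2310.14432, 2023.
- Lin, X., Kang, J., Cong, W., and Tong, H. BeMap: Balanced message passing for fair graph neural network. arXiv:2306.04107, 2023.
- Lipton, Z., McAuley, J., and Chouldechova, A. Does mitigating ML's impact disparity require treatment disparity? *NeurIPS*, 2018.
- Menon, A. and Williamson, R. The cost of fairness in binary classification. *Conference on Fairness, Accountability and Transparency*, 2018.
- Montanari, A. Finding one community in a sparse graph. *Journal of Statistical Physics*, 2015.
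- Mossel, E., Neeman, J., and Sly, A. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields*, 2015.
- Neeman, J. and Netrapalli, P. Non-reconstructability in the stochastic block model. arXiv:1404.6304, 2014.
- Rothblum, G. and Yona, G. Probably approximately metric-fair learning. arXiv:1803.03242, 2018.
- Yu, Q. and Polyanskiy, Y. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
- Zhu, Y., Xie, Z., Zhang, H., Zhong, H., Li, J., Chen, L., and Zheng, Z. Grad2Fair: A gradient-driven approach for graph fairness without demographics. arXiv:2607.14705, 2026.

## A Notations and Cited Results

| Notation | Description |
|---|---|
| $\mathcal H_k$ | $\mathcal F_k$ together with all labels down to depth $k$ |
| $\mathcal F_k^+,\ \mathcal H_k^+$ | $\mathcal F_k,\ \mathcal H_k$ together with the types at depth $k$ |
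| assisted rule of depth $k$ | an $\mathcal F_k^+$-measurable $h\in[-1,1]$ |
| $r_k,\ r_k^+$ | $\mathbb E_\beta[\sigma_o\mid\mathcal H_k]$ and $\mathbb E_\beta[\sigma_o\mid\mathcal H_k^+]$ |
| $q_k,\ q_k^+$ | the second moments of $r_k,\ r_k^+$ under $\mathbb P_\beta$ |
| $J_k$ | $(1+\theta^2)\sum_{j=0}^kb^{2j}$ |

Under $\mathbb P_0$, the tree is Galton–Watson with Poisson($d$) offspring. Given the tree, the labels, attributes and noise are mutually independent, with $\mathbb E_0[y_oy_v\mid T]=\lambda_y^{|v|}$ and $\mathbb E_0[\sigma_o\sigma_v\mid T]=\lambda_s^{|v|}$. The same holds under $\mathbb P_\beta$ when $\theta=0$.

We use three published results.

**(F1)** For fixed $k$, the depth-$k$ neighborhood of a uniform node, with its types, converges in law to that of the tree (Bollobás et al., 2007). These objects are discrete, so the convergence is in total variation. It remains so when features are added.

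**(F2)** If $c=1/2$, $b<1$ and $\beta=0$, then $q_k^+\to0$ as $k\to\infty$ (Evans et al., 2000).

**(F3)** For a symmetric binary broadcast on a Galton–Watson tree, with a nontrivial symmetric observation channel at every node, the distributional belief propagation recursion has the same weak limit from every nontrivial symmetric initial law (Yu & Polyanskiy, 2022, Theorem 1).

By (F3), $m_k$ and $m_k^+=\mathbb E_0[y_o\mid\mathcal F_k^+]$ have the same limiting law. Hence $\mathbb E_0(m_k^+-m_k)^2=\mathbb E_0(m_k^+)^2-\mathbb E_0m_k^2\to0$, and $m_k^+\to m$ in $L^2(\mathbb P_0)$.

## B Proof of Theorem 1

We first establish four lemmas. Let $\mathcal L_k$ be the likelihood ratio of $\mathbb P_\beta$ to $\mathbb P_0$ for the tree, types and features down to depth $k$.

**Lemma 1.** *Under $\mathbb P_0$, $(\Xi_k)$ is an $(\mathcal H_k)$-martingale with $\mathbb E_0\Xi_k^2=J_k$. For fixed $k$, as $\beta\to0$,*
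$$\mathcal L_k\to1\quad\text{and}\quad\beta^{-1}\mathbb E_0[\sigma_o\mathcal L_k\mid\mathcal H_k]\to\Xi_k\quad\text{in }L^2(\mathbb P_0).$$
*Consequently, a fixed depth-$k$ GNN has $A(h)\to\mathbb E_0[hm_k]$ and $D(h)/\beta\to\mathbb E_0[h\xi_k]$.*

*Proof.* We have $\mathbb E_0\Xi_0^2=1+\theta^2$. For $k\ge1$,
$$\Xi_k-\Xi_{k-1}=\lambda_s^k\Big[\sum_{|v|=k}(w_v+\theta y_v)-\theta d\lambda_y\sum_{|v|=k-1}y_v\Big].$$
Given $\mathcal H_{k-1}$, the bracket is a centered compound Poisson sum with variance $(1+\theta^2)dZ_{k-1}$. This proves the first claim. It also shows that for $b<1$ the limit $\Xi$ exists in $L^2$ and $\xi_k=\mathbb E_0[\Xi\mid\mathcal F_k]\to\xi$.

A node of type $(y,s)$ has total offspring rate $d+\beta\theta ab\,y\sigma$. Therefore
$$\mathcal L_k=\prod_{|v|\le k}(1+\beta\theta y_v\sigma_v)\,e^{\beta\sigma_vw_v-\beta^2\sigma_v^2/2}\prod_{|v|<k}e^{-\beta\theta ab\,y_v\sigma_v}.$$
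For small $\beta$, we have $|\partial_\beta\mathcal L_k|\le Me^M$, where $M=C\sum_{|v|\le k}(1+|w_v|)$ and $C$ is a constant. The variable $M$ has all exponential moments, since the size of a Poisson tree of finite depth does. Dominated convergence gives, in $L^2(\mathbb P_0)$,
$$\frac{\mathcal L_k-1}\beta\to\sum_{|v|\le k}\sigma_v(w_v+\theta y_v)-\theta ab\sum_{|v|<k}\sigma_vy_v.$$
Multiply by $\sigma_o$, and use $\mathbb E_0[\sigma_o\mid\mathcal H_k]=0$ and $\mathbb E_0[\sigma_o\sigma_v\mid\mathcal H_k]=\lambda_s^{|v|}$. ∎

**Lemma 2.** *If $x_k\ge0$ and $x=\sum_kx_k<\infty$, then*
$$\sqrt{(1-1/d)\,x}\le\mathbb E_0\Big(\sum_kx_kZ_k/d^k\Big)^{1/2}\le\sqrt x.$$

*Proof.* Normalize $x=1$ and put $W=\sum_kx_kZ_k/d^k$. Then $\mathbb E_0W=1$, which gives the upper bound by Jensen's inequality. Since $\mathbb E_0(Z_k/d^k)^2=\sum_{j=0}^kd^{-j}$, convexity gives $\mathbb E_0W^2\le d/(d-1)$. The lower bound follows from Hölder's inequality, $1\le(\mathbb E_0\sqrt W)^{2/3}(\mathbb E_0W^2)^{1/3}$. ∎

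**Lemma 3.** *There is $C_0>0$, independent of $k$, such that $\mathbb E_0|\xi_k|\ge C_0\sqrt{J_k}$.*

*Proof.* We remove the label by a periodic transformation. Choose $\omega$ with $\langle\omega,\mathbf e_y\rangle=\pi/\alpha$ and $\langle\omega,\mathbf e_s\rangle\ne0$. Under $\mathbb P_0$,
$$\psi_v:=\sin\langle\omega,\mathbf X_v\rangle=-\sin\langle\omega,\mathbf N_v\rangle.$$
Given the tree, the variables $\eta_v=\mathbb E_0[w_v\mid\psi_v]$ are i.i.d. and symmetric. They are not identically zero, because $\mathbb E_0[w_v\psi_v]=-\langle\omega,\mathbf e_s\rangle e^{-\|\omega\|^2/2}$.

Given the depth-$k$ tree and its $\psi_v$, every label has mean zero. So the conditional mean of $\xi_k$ is $\sum_{|v|\le k}\lambda_s^{|v|}\eta_v$. Write $\eta_v=\varepsilon_v|\eta_v|$ with independent uniform signs $\varepsilon_v$. Jensen's inequality and Khintchine's inequality give
$$\mathbb E_0|\xi_k|\ge\mathbb E_0|\eta_o|\cdot\mathbb E_0\Big|\sum_{|v|\le k}\lambda_s^{|v|}\varepsilon_v\Big|\ge\frac{\mathbb E_0|\eta_o|}{\sqrt2}\,\mathbb E_0\Big(\sum_{j\le k}\lambda_s^{2j}Z_j\Big)^{1/2}.$$
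Lemma 2 completes the proof. ∎

**Lemma 4.** *Let $b<1$. There is $C=C(c,\theta)$ such that, for small $\beta>0$ and all $L\ge0$,*
$$q_L\le\beta^2\theta^2+\gamma+C\gamma^{3/2},\qquad\gamma=\beta^2+b^2q_{L-1}, \tag{6}$$
*where $q_{-1}=0$. The same recursion holds for $q_L^+$ when $L\ge1$. Moreover, $\sup_Lq_L\le(J+o(1))\beta^2$ as $\beta\to0$.*

*Proof.* Let $\mu$ be the law of the observation $O$ that generates $\mathcal H_{L-1}$, and let $y'$ denote the root label of $O$. Condition on the type $(y,s)$ of $o$. Apart from irrelevant noise, $\mathcal H_L$ then consists of two independent parts:

- the variable $w_o\sim\mathcal N(\beta\sigma,1)$;
- the observations of the children's subtrees, which form a Poisson process of intensity
$$d\,(1+\lambda_yyy')\,(1+\lambda_s\sigma r_{L-1}(O))\,\mu(\mathrm dO).$$

The intensity is obtained by summing over the child's attribute. For $L=0$ the second part is absent.

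Let $Q$ be the law obtained by putting $\sigma=0$ in these formulas, and let $\Lambda_\sigma$ be the likelihood ratio with respect to $Q$. Poisson processes with intensities $f\mu_0$ and $g\mu_0$ have likelihood ratios, relative to intensity $\mu_0$, whose inner product is $\exp\int(f-1)(g-1)\,\mathrm d\mu_0$. Together with the Gaussian factor, this gives
$$\mathbb E_Q[\Lambda_\sigma\Lambda_{\sigma'}]=e^{\gamma_y\sigma\sigma'},\qquad\gamma_y=\beta^2+b^2\int(1+\lambda_yyy')\,r_{L-1}^2\,\mathrm d\mu. \tag{7}$$
The average of $\gamma_y$ over the uniform label $y$ is $\gamma$, and $\beta^2\le\gamma_y\le2\gamma\le4$.

Let $p=\mathbb P_\beta(s_o=1\mid y)=c+O(\beta)$, and let $p'$ be the posterior probability given $\mathcal H_L$. Put
$$\bar\Lambda=p\Lambda_{\sigma_+}+(1-p)\Lambda_{\sigma_-},\qquad U=p(1-p)(\Lambda_{\sigma_+}-\Lambda_{\sigma_-}).$$
Then $p'-p=U/\bar\Lambda=U-(p'-p)(\bar\Lambda-1)$. Since $|p'-p|\le1$, with norms in $L^2(Q)$,
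$$\operatorname{Var}(p'\mid y)=\mathbb E_Q[U(p'-p)]\le\|U\|^2+\|U\|\,\|\bar\Lambda-1\|.$$
Expand (7), using $(\sigma_+-\sigma_-)^2=1/(c(1-c))$, $\mathbb E_\beta[\sigma_o\mid y]=\beta\theta y$ and $\beta\le\sqrt{\gamma_y}$. We obtain
$$\|U\|^2=c(1-c)\gamma_y+O(\gamma_y^{3/2}),\qquad\|\bar\Lambda-1\|^2=\gamma_y\beta^2\theta^2+O(\gamma_y^2)=O(\gamma_y^2).$$
Hence
$$\operatorname{Var}(r_L\mid y)=\frac{\operatorname{Var}(p'\mid y)}{c(1-c)}\le\gamma_y+O(\gamma_y^{3/2}).$$
Averaging over $y$ and adding $\mathbb E_\beta[\sigma_o\mid y]^2=\beta^2\theta^2$ proves (6). The argument is unchanged for $\mathcal H_L^+$.

Finally, fix $J'>J$, so that $1+\theta^2+b^2J'<J'$. For small $\beta$, (6) shows that $q_{L-1}\le J'\beta^2$ implies $q_L\le J'\beta^2$. Induction proves the last claim. ∎

*Proof of Theorem 1.* Let $\bar r_k=\mathbb E_\beta[\sigma_o\mid\mathcal F_k]$. Pinsker's inequality and the $\chi^2$ upper bound on relative entropy give
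$$2c(1-c)\,\mathbb E_\beta\bar r_k^2\le I(s_o;\mathcal F_k)\le\mathbb E_\beta\bar r_k^2\le q_k.$$
For $b<1$, apply Lemma 4. For $b\ge1$, note that $\mathbb E_\beta\bar r_k^2\ge D(\operatorname{sgn}\xi_k)^2$. By Lemmas 1 and 3, $D(\operatorname{sgn}\xi_k)/\beta\to\mathbb E_0|\xi_k|\ge C_0\sqrt{J_k}$, and $J_k\to\infty$. ∎

## C Proof of Theorem 2

We need one lemma for the lower bounds and two for the upper bounds.

**Lemma 5.** *Let $h,g$ be classifiers with $D(g)>0$, and let $\delta\ge0$. Put*
$$t=\frac{(|D(h)|-\delta)_+}{|D(h)|+D(g)},\qquad h'=(1-t)h-t\operatorname{sgn}(D(h))\,g.$$
*Then $|h'|\le1$, $|D(h')|\le\delta$, and $A(h')\ge(1-t)A(h)-t|A(g)|\ge A(h)-2t$.*

*Proof.* Both $A$ and $D$ are linear. If $t>0$, then $(1-t)|D(h)|-tD(g)=\delta$. ∎

**Lemma 6.** *If $b<1$, then for every $j$,*
$$\limsup_{\beta\to0}\ \sup_{L\ge j}\ \mathbb E_\beta|r_L/\beta-\Xi_j|\le\sqrt{J-J_j}.$$

*Proof.* Put $\bar{\mathcal L}=\mathbb E_0[\mathcal L_j\mid\mathcal H_j]$. Bayes' rule gives $\bar{\mathcal L}r_j=\mathbb E_0[\sigma_o\mathcal L_j\mid\mathcal H_j]$. By Lemma 1,
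$$\mathbb E_\beta|r_j/\beta-\Xi_j|=\mathbb E_0|\bar{\mathcal L}r_j/\beta-\bar{\mathcal L}\,\Xi_j|\to0.$$
Also $\bar{\mathcal L}(r_j/\beta)^2\to\Xi_j^2$ in $\mathbb P_0$-probability, so Fatou's lemma gives $\liminf q_j/\beta^2\ge J_j$. Since $r_j=\mathbb E_\beta[r_L\mid\mathcal H_j]$, Lemma 4 yields
$$\mathbb E_\beta(r_L-r_j)^2=q_L-q_j\le(J-J_j+o(1))\beta^2$$
uniformly in $L\ge j$. The triangle inequality concludes. ∎

**Lemma 7.** *Fix $j$, $u$ and $\varepsilon>0$. There is $L_0$ such that, for all small $\beta$, every GNN $h$ and every assisted rule $h$ of depth at least $L_0$ satisfies*
$$\mathbb E_\beta[h(y_o-u\Xi_j)]\le\mathbb E_0\big|m-u\,\mathbb E_0[\Xi_j\mid\mathcal F]\big|+\varepsilon.$$

*Proof.* Put $Y=y_o-u\Xi_j$ and take $L>j+1$. Under $\mathbb P_0$, the law of $(y_v)_{|v|\le j}$ given $\mathcal F_L^+$ is proportional to
$$\prod_{|v|\le j}e^{\alpha y_v\langle\mathbf e_y,\mathbf X_v\rangle}\prod_{1\le|v|\le j}(1+\lambda_yy_vy_{\mathrm{pa}(v)})\prod_{|v|=j+1}(1+\lambda_yy_{\mathrm{pa}(v)}m^{v,+}_{L-j-1}).$$
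Here $\mathrm{pa}(v)$ is the parent, and $m^{v,+}_{L-j-1}$ is the assisted label score of the subtree of $v$. The normalized law is continuous in these finitely many scores because $|\lambda_y|<1$. By (F3), the scores converge in probability to their unassisted limits. So this law converges in probability to the conditional law given $\mathcal F$.

Given the tree and features, $Y$ is an affine function of these labels whose label coefficients are bounded. Dominated convergence therefore gives $\mathbb E_0[Y\mid\mathcal F_L^+]\to\mathbb E_0[Y\mid\mathcal F]$ in $L^1$. Choose $L_0$ so that the error is at most $\varepsilon/2$.

Given the types at depth $L_0$, the deeper data are independent of the shallower data. Thus $h'=\mathbb E_\beta[h\mid\mathcal F^+_{L_0}]$ satisfies
$$\mathbb E_\beta[hY]=\mathbb E_\beta[h'Y]\le\mathbb E_0\big|\mathbb E_0[Y\mid\mathcal F^+_{L_0}]\big|+\mathbb E_0|(\mathcal L_{L_0}-1)Y|.$$
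The last term does not depend on $h$, and it tends to zero by Lemma 1. ∎

*Unconstrained optimum.* Lemma 7 with $u=0$ gives $\limsup V_\beta(\infty)\le A^*$. Conversely, $A(\operatorname{sgn}m_k)\to\mathbb E_0|m_k|$, and $\mathbb E_0|m_k|\to A^*$ as $k\to\infty$.

*Part 1.* Apply Lemma 5 with $h=\operatorname{sgn}m_k$, $g=\operatorname{sgn}\xi_\ell$ and $\delta=0$. By Lemma 1,
$$\liminf_{\beta\to0}V_\beta(0)\ge\mathbb E_0|m_k|-2\,\frac{\mathbb E_0|\xi_k|}{\mathbb E_0|\xi_\ell|}.$$
When $b\ge1$, the denominator diverges as $\ell\to\infty$, by Lemma 3. Let $\ell\to\infty$ and then $k\to\infty$.

*Part 2, lower bound.* Let $h_k$ solve (2). Apply Lemma 5 with $h=h_k$, $g=\operatorname{sgn}\xi_0$ and $\delta=\tau\beta$. Lemmas 1 and 3 show that $t\to0$, so $\liminf V_\beta(\tau\beta)\ge\Phi_k(\tau)$.

Comparison with $u=0$ shows that minimizers in (3) satisfy $|u_k|\le2/\mathbb E_0|\xi_k|\le2/C_0$. The same bound holds for $\Phi$. Since $m_k\to m$ and $\xi_k\to\xi$ in $L^1$, we get $\Phi_k(\tau)\to\Phi(\tau)$.

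*Part 2, upper bound.* Fix $u$ and $j$. Let $h$ be a GNN with $|D(h)|\le\tau\beta$, viewed as having depth $L\ge j$. Since $D(h)=\mathbb E_\beta[hr_L]$,
$$A(h)\le\mathbb E_\beta[h(y_o-u\Xi_j)]+|u|\Big(\frac{|D(h)|}\beta+\mathbb E_\beta|r_L/\beta-\Xi_j|\Big). \tag{8}$$
Lemmas 6 and 7 give
$$\limsup_{\beta\to0}V_\beta(\tau\beta)\le\mathbb E_0\big|m-u\,\mathbb E_0[\Xi_j\mid\mathcal F]\big|+|u|\big(\tau+\sqrt{J-J_j}\big).$$
Let $j\to\infty$ and minimize over $u$.

*Part 3.* Put $G_v=\langle\mathbf e_y,\mathbf N_v\rangle$. By (4), $\operatorname{sgn}m=\operatorname{sgn}(G_o+S)$ for a finite $S$ independent of $G_o$. In particular, $m\ne0$ almost surely. So $\operatorname{sgn}m$ is the only $h$ with $\mathbb E_0[hm]=A^*$. By the primal form of $\Phi$, we have $\Phi(\tau)=A^*$ exactly when $\tau\ge\tau^*$.

The noise orthogonal to $\mathbf e_y$ is independent of $m$ given the tree. Hence (1) gives $\mathbb E_0[\operatorname{sgn}(m)\,\Xi]=\rho\Gamma_1+\theta\Gamma_2$, where $\Gamma_2$ collects the label terms and
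$$\Gamma_1=\sum_{k\ge0}\lambda_s^kg_k,\qquad g_k=\mathbb E_0\Big[\operatorname{sgn}(m)\sum_{|v|=k}G_v\Big].$$
The $g_k$ do not depend on $\lambda_s$, and $|g_k|\le d^{k/2}$. With $\varphi$ the standard normal density, $g_0=2\,\mathbb E_0\varphi(S)>0$. Thus $\Gamma_1$ is a nonzero analytic function on $|\lambda_s|<d^{-1/2}$, and its zeros are isolated.

If $\lambda_y\ge0$, then (4) shows that $m$ is nondecreasing in each $G_v$. Conditioning on everything but $G_v$ gives $g_k\ge0$, so $\Gamma_1>0$. ∎

## D Proof of Theorem 3

**Lemma 8.** *Fix $\beta$, $L\ge1$ and an unrestricted algorithm. There are assisted rules $h_n$ of depth $L$ with $A_n-A(h_n)\to0$ and $D_n-D(h_n)\to0$.*

*Proof.* Let $\mathcal B$ be the set of nodes at distance less than $L$ from $o$. By (F1), the depth-$L$ neighborhood has size $O_P(1)$ and is a tree with high probability. Condition on $o$, the graph, all features and all types outside $\mathcal B$. The posterior of the types in $\mathcal B$ is proportional to a product of prior, feature, edge and non-edge factors.

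Non-edges inside $\mathcal B$ contribute $1+o_P(1)$. For $v\in\mathcal B$ of type $t$, the law of large numbers shows that the other non-edges contribute
$$\prod_{i\notin\mathcal B,\ i\not\sim v}\Big(1-\frac dnK(t,t_i)\Big)=(1+o_P(1))\exp\Big(-d\sum_{t'}K(t,t')p_\beta(t')\Big),$$
uniformly in $t$. The exponential is exactly the Poisson factor of $v$ in the tree model. So the posterior is within $o_P(1)$ in total variation of the tree posterior given $\mathcal F^+_L$.

Let $h_n$ be the conditional mean of the algorithm's output at $o$, given the depth-$L$ neighborhood, its features and its boundary types. Replacing the output by $h_n$ changes $A_n$ and $D_n$ by $o(1)$. Now apply (F1). ∎

Lemmas 7 and 8, with $u=0$, give $\limsup V_\beta^{all}(\infty)\le A^*$. Together with $V_\beta^{all}\ge V_\beta$, this proves the first claim, and part 1 for $b\ge1$.

*Part 1 for $b<1$.* By the Markov property, $q_L^+$ is nonincreasing in $L$. Call its limit $q_\infty^+$. We have
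$$q_L^+=\sup_g\mathbb E_\beta[2g\sigma_o-g^2],$$
over $\mathcal H_L^+$-measurable $g\in[-1,1]$. So for fixed $L$, Lemma 1 makes $q_L^+$ continuous at $\beta=0$. By (F2), $q_\infty^+\to0$ as $\beta\to0$.

Letting $L\to\infty$ in (6) now gives
$$q_\infty^+\le\beta^2\theta^2+(1+o(1))(\beta^2+b^2q_\infty^+),$$
and therefore $q_\infty^+\le(J+o(1))\beta^2$.

Choose $L(\beta)\ge1/\beta$ with $q^+_{L(\beta)}\le q^+_\infty+\beta^3$. The proof of Lemma 6 applies to $r^+_{L(\beta)}$. Inequality (8) holds for assisted rules of depth $L(\beta)$, with $r^+_{L(\beta)}$ in place of $r_L$. Lemma 7 covers these rules, and Lemma 8 transfers the resulting bound to unrestricted algorithms. Hence $\limsup V_\beta^{all}(\tau\beta)\le\Phi(\tau)$.

*Part 2.* Fix $\kappa\in(1,d\lambda_s/2)$. Choose $c_0<1/2$ so that
$$(2e/c)(2edc)^\kappa<1\quad\text{for all }c<c_0.$$
Put $\ell=\lfloor cn\rfloor$, and let $\hat S$ be a set of $\ell$ nodes spanning the most edges.

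There are $cn+o_P(n)$ minority nodes. Two of them are adjacent with probability
$$\frac dn\,(1+O(\beta^2))(1+\lambda_s\sigma_+^2)\ge(1-O(\beta^2))\frac{d\lambda_s}{cn}.$$
For small $\beta$, the law of large numbers shows that $\hat S$ spans at least $\kappa\ell$ edges with high probability.

Now condition on the types. Consider a set $S$ of size $\ell$ with $\sum_{i\in S}\sigma_i\le\ell$. Since $\sigma_->-1$, the square of this sum is at most $\ell^2$. The expected number of edges in $S$ is thus at most
$$\frac dn\sum_{i,j\in S}(1+\lambda_s\sigma_i\sigma_j)\le2dc\ell.$$
By the Chernoff bound, $S$ spans $\kappa\ell$ or more edges with probability at most $(2edc)^{\kappa\ell}$. There are at most $(2e/c)^\ell$ such sets. A union bound gives $\sum_{i\in\hat S}\sigma_i>\ell$ with high probability.

The classifier $g=\mathbb 1\{o\in\hat S\}$ therefore has $D_n(g)\ge c-o(1)$, for every small $\beta$. Apply Lemma 5 on the finite graph with $h=\operatorname{sgn}m_k$ and $\delta=0$. Then $\limsup_nt=O(\beta)$, so $\liminf_{\beta\to0}V^{all}_\beta(0)\ge\mathbb E_0|m_k|$. Let $k\to\infty$. ∎

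## E Proof of Theorem 4

Work under $\mathbb P_0$, and realize all values of $\alpha$ with the same tree, labels and noise. Put
$$\Upsilon=\sum_v\lambda_y^{|v|}\langle\mathbf e_y,\mathbf N_v\rangle,\qquad\Xi=\sum_v\lambda_s^{|v|}\langle\mathbf e_s,\mathbf N_v\rangle.$$
We show that $m/\alpha\to\Upsilon$ and $\xi\to\Xi$ in $L^2$ as $\alpha\to0$.

With $\theta=0$, Lemma 4 bounds the posterior second moment of a single broadcast observed in Gaussian noise. Its proof does not use the sign of the edge parameter. Applied to the labels, it gives $\mathbb E_0m^2\le(1+o(1))\alpha^2/(1-a^2)$.

Let $U_k=\sum_{|v|\le k}\lambda_y^{|v|}\langle\mathbf e_y,\mathbf X_v\rangle$. Then $\mathbb E_0[mU_k]=\mathbb E_0[y_oU_k]=\alpha\sum_{j\le k}a^{2j}$. As $\alpha\to0$, $U_k$ converges in $L^2$ to the depth-$k$ truncation of $\Upsilon$. Expanding the square gives
$$\limsup_{\alpha\to0}\mathbb E_0(m/\alpha-U_k)^2\le\sum_{j>k}a^{2j},$$
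so $m/\alpha\to\Upsilon$.

Next, $\xi$ is the best $\mathcal F$-measurable approximation of $\Xi$ in $L^2$. Comparing it with $\sum_{|v|\le k}\lambda_s^{|v|}\langle\mathbf e_s,\mathbf X_v\rangle$ gives $\limsup_{\alpha\to0}\mathbb E_0(\xi-\Xi)^2\le\sum_{j>k}b^{2j}$. So $\xi\to\Xi$.

After rescaling $u$, we have $\Phi(0)/\alpha=\min_u\mathbb E_0|m/\alpha-u\xi|$. The minimizers stay bounded because $\mathbb E_0|\Xi|>0$. Hence
$$\Phi(0)/\alpha\to\min_u\mathbb E_0|\Upsilon-u\Xi|,\qquad A^*/\alpha\to\mathbb E_0|\Upsilon|.$$
Given the tree, $\Upsilon-u\Xi$ is a centered Gaussian, so $\mathbb E_0|\Upsilon-u\Xi|=\sqrt{2/\pi}\,\Psi(u)$. This proves the formula for $R$.

By Lemma 2, $(1-1/d)f(u)\le\Psi(u)^2\le f(u)$, where
$$f(u)=\frac1{1-a^2}-\frac{2u\rho}{1-ab}+\frac{u^2}{1-b^2}.$$
The minimum of $f$ is attained at $u=\rho(1-b^2)/(1-ab)$ and equals $B^2f(0)$. ∎

## F Proof of Theorem 5

Let $\mathbf z=\beta(\sigma_+-\sigma_-)\mathbf e_s$. There is a vector $\omega$ with
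$$\langle\omega,2\alpha\mathbf e_y\rangle\in2\pi\mathbb Z,\qquad\langle\omega,\mathbf z\rangle\notin2\pi\mathbb Z.$$
If $\mathbf z$ is parallel to $\mathbf e_y$, take $\omega=\pi\mathbf e_y/\alpha$. Otherwise take $\omega\perp\mathbf e_y$ with $\langle\omega,\mathbf z\rangle=\pi$.

The variable $e^{\mathrm i\langle\omega,\mathbf X_v\rangle}$ is then a function of $(s_v,\mathbf N_v)$ alone, and its mean differs between the two groups. Hence some affine combination $\psi$ of its real and imaginary parts satisfies $\mathbb E_\beta[\psi(\mathbf X_v)\mid s_v]=\sigma_v$. Form the Kesten–Stigum statistic
$$W_k=(d\lambda_s)^{-k}\sum_{|v|=k}\psi(\mathbf X_v).$$
We have $\mathbb E_\beta[W_k\mid s_o]=\sigma_o$. The compound Poisson variance formula gives $\mathbb E_\beta W_k^2=1+b^{-2}\,\mathbb E_\beta W_{k-1}^2$, so $\mathbb E_\beta W_k^2\to b^2/(b^2-1)$.

Let $g=\mathbb E_\beta[s_o\mid W_k]$. This is a GNN. It has $A(g)=0$, because $W_k$ is independent of $y_o$. By the Cauchy–Schwarz inequality,
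$$D(g)=\nu\,\mathbb E_\beta\big[\mathbb E_\beta[\sigma_o\mid W_k]^2\big]\ge\frac{\nu\,(\mathbb E_\beta[\sigma_oW_k])^2}{\mathbb E_\beta W_k^2}=\frac\nu{\mathbb E_\beta W_k^2}.$$
We may assume $A(h)\ge0$, since $V_\beta(0)\ge0$. Lemma 5 with $\delta=0$ gives
$$V_\beta(0)\ge\frac{A(h)\,D(g)}{|D(h)|+D(g)}\ge\frac{A(h)}{1+\Delta_{DP}(h)\,\mathbb E_\beta W_k^2}.$$
Let $k\to\infty$. ∎
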